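\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\operatorname{ov}}

\title{\LARGE \bf A Short Proof of Partial Recovery in Graph Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of aligning two correlated Erd\H{o}s-R\'enyi graphs with parameters $(n,q,s)$. Hall and Massouli\'e proved that, under sparsity assumptions, any prescribed fraction $\alpha<1$ of the nodes can be matched correctly once $nqs$ exceeds an explicit constant. We give a self-contained proof of their theorem, with their constants, in about a page. It uses the lower tail of a binomial variable, a greedy selection and a union bound. It needs no $k$-cores, no decomposition into cycles, and no moment generating function of a dependent sum. The proof works under weaker hypotheses than the original ones and gives an explicit failure probability for every $n$.
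\end{abstract}

\section{Introduction}

To \emph{align} two graphs is to pair their nodes so that as many edges as possible coincide. The task arises when one network is observed twice under unrelated labels. Examples include the accounts held by the same people on two social platforms \cite{NS} and the interacting proteins of two related species \cite{SXB}. In such settings it is already informative to pair a good share of the nodes correctly. This is called \emph{partial recovery}.

The usual model consists of two random graphs on $n$ nodes, each of edge density $q$. An edge of the first appears in the second with probability $s$, and the labels of the second are then scrambled. The main theorem of Hall and Massouli\'e \cite{HM} says that partial recovery is possible even when $nqs$, roughly the number of shared edges at a node, stays bounded. The purpose of this paper is to give a simpler proof of that theorem.

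The obstacle is that the edge coincidences produced by a wrong permutation are dependent. In \cite{HM} and in its refinements \cite{WXY,DD,HSY}, the pairs of nodes are split into the cycles of that permutation, a moment generating function is worked out along each cycle, and cycles of different lengths are compared. We avoid all three steps. A wrong permutation that competes with the true one must create many accidental coincidences. A third of these can be chosen greedily so that they involve distinct pairs of nodes. Any $k$ prescribed coincidences of this kind have probability exactly $q^{2k}$, and a union bound finishes the proof.

Section~\ref{sec:model} sets up the problem, reviews earlier work and states the results. Section~\ref{sec:imp} treats the companion impossibility result of \cite{HM}, for completeness. Section~\ref{sec:pos} contains the whole proof of the main theorem and does not depend on Section~\ref{sec:imp}.

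\section{Mathematical description of the problem}\label{sec:model}

We first define the estimator and the model, and then state and discuss the results. Logarithms are natural and $n\ge2$ throughout.

\subsection{The graph alignment problem}

A \emph{pair} is a two-element subset of $\{1,\dots,n\}$. We describe a graph $A$ by setting $A_x=1$ if the pair $x$ is an edge, and $A_x=0$ otherwise. Permutations act on pairs by $\pi(\{i,j\})=\{\pi(i),\pi(j)\}$. Given two graphs $A$ and $B$, let
\begin{equation}\label{eq:est}
\hat\pi\in\arg\max_{\pi}\ \sum_x A_xB_{\pi(x)},
\end{equation}
with ties broken arbitrarily. Like the estimator of \cite{HM}, it can be found by enumerating the $n!$ permutations.

\subsection{The correlated Erd\H{o}s-R\'enyi model}

Let $0<q<s\le1$. In the model of Pedarsani and Grossglauser \cite{PG}, two graphs $A$ and $B'$ are drawn from a parent Erd\H{o}s-R\'enyi graph of density $q/s$, each retaining every parent edge independently with probability $s$. Equivalently, the vectors $(A_x,B'_x)$ are independent as $x$ ranges over the pairs, and
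\[
\p(A_x=1)=\p(B'_x=1)=q,\qquad \p(A_x=B'_x=1)=qs .
\]
We observe $A$ and the graph $B$ defined by $B_{\pi^*(x)}=B'_x$. The hidden permutation $\pi^*$ is either fixed or drawn independently of $(A,B')$. The quality of a guess $\pi$ is its \emph{overlap}
\[
\ov(\pi,\pi^*)=\tfrac1n\,\bigl|\{i:\pi(i)=\pi^*(i)\}\bigr| .
\]

For sparse graphs, exact recovery sets in at $nqs\approx\log n$ \cite{CK16,CK17}, and overlap $1-o(1)$ is attainable when $nqs\to\infty$ \cite{CKMP}. Hall and Massouli\'e \cite{HM} reached bounded $nqs$. Their proof combines the Pittel--Spencer--Wormald theorem on $k$-cores, a Berry--Esseen estimate, and a matrix recursion for the generating function of each cycle.

Wu, Xu and Yu \cite{WXY} dispensed with cores by analyzing \eqref{eq:est} directly, and Huang, Song and Yang \cite{HSY} extended that analysis to partially correlated graphs. These are the simplest earlier arguments that we know of, and the closest to ours. Both retain the generating functions of the cycles and the comparison of long cycles with cycles of length two.

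Finer results require more machinery. Ding and Du \cite{DD} found the sharp threshold for positive overlap through densest subgraphs, and Du \cite{Du} essentially determined the best achievable overlap through balanced loads. Vassaux \cite{V} recently gave a criterion for inhomogeneous models, which rests on balanced loads and on a separate estimate of the self-overlap of a random graph.

\subsection{Main results}

\subsubsection{Impossibility result}

Let $P$ be the law of $(A_x,B'_x)$ and $Q$ the product of its marginals. Write $D(P\|Q)$ for their Kullback-Leibler divergence.

\begin{theorem}[cf.\ {\cite[Theorem 2.1]{HM}}]\label{th:imp}
Let $\pi^*$ be uniform, and let $n^{-1+\epsilon}\le\alpha<1$ for some fixed $\epsilon>0$. If $D(P\|Q)/\alpha=o((\log n)/n)$, then every estimator $\tilde\pi$ satisfies $\p(\ov(\tilde\pi,\pi^*)\ge\alpha)\to0$.
\end{theorem}

The lower bound on $\alpha$ is not stated in \cite{HM}, but it is implicit in the last step of the proof there, where $\log(n\alpha)$ is treated as being of order $\log n$. Some restriction is needed: for $\alpha=1/n$, a blind guess succeeds with probability tending to $1-1/e$.

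\subsubsection{Possibility result}

The main theorem of \cite{HM} is the following.

\begin{theorem}[{\cite[Theorem 2.3]{HM}}]\label{th:HM}
Fix $\alpha\in(0,1)$ and $\beta,\gamma>0$. Suppose that, for all large $n$,
\begin{equation}\label{eq:HM}
\begin{gathered}
nqs\ge\max\left\{20,\ 84\log\frac{2}{1-\alpha},\ \frac{16}{\min(\gamma,\beta)(1-\alpha)}\right\},\\
s>\frac{8q}{1-\alpha},\qquad \frac{2q(1-s^2)}{s}\le n^{-\beta},\qquad qs\le n^{-2\gamma}.
\end{gathered}
\end{equation}
Then an exhaustive search returns a permutation $\hat\pi$ with $\p(\ov(\hat\pi,\pi^*)\ge\alpha)\to1$.
\end{theorem}

We prove it in a stronger form, which holds for each $n$ and so allows $\alpha$ to depend on $n$.

\begin{theorem}\label{th:main}
Let $\alpha\in(0,1)$ and $\lambda=(n-1)qs$. If
\begin{align}
\lambda&\ge16\log\frac{6}{1-\alpha},\label{eq:c1}\\
\lambda\log\frac{s}{60q}&\ge14\log n,\label{eq:c2}
\end{align}
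then the estimator \eqref{eq:est} satisfies $\p(\ov(\hat\pi,\pi^*)\le\alpha)\le4\cdot2^{-(1-\alpha)n}$.
\end{theorem}

The proof draws on several earlier ideas. From \cite{WXY} we take the observation that the true edges at stake depend only on the \emph{set} of mismatched nodes, so that they need no union bound over permutations. The count of pairs whose two nodes are exchanged is standard; see \cite{CK16}. Bounding an upper tail by passing to a disjoint subfamily is a classical device of probabilistic combinatorics; see Erd\H{o}s and Tetali \cite{ET} and the survey \cite{JR}. Related ways of breaking up the dependence between a pair and its image have been used for exact alignment \cite{KYG}, and for the robust asymmetry of random graphs \cite{OWWZ} (see also \cite{F}), which is essentially the case $s=1$. Our contribution is to show that a single greedily chosen subfamily can replace the entire cycle analysis at bounded $nqs$, with no loss in Theorem~\ref{th:HM}.

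\subsection{Discussion and future directions}

\paragraph{Comparison of the two results.}
Condition \eqref{eq:c2} replaces the polynomial sparsity assumptions in \eqref{eq:HM}, and it has the right order when $s\ge100q$. Indeed, the outcomes $(0,1)$ and $(1,0)$ contribute nonpositive terms to $D(P\|Q)$, so in this range
\[
D(P\|Q)\le qs\log\frac sq+\frac{qs}{(1-q)^2}\le 2qs\log\frac sq .
\]
Theorem~\ref{th:imp} then excludes partial recovery when $\lambda\log(s/q)=o(\log n)$. This order was already known from \cite{WXY,HSY}.

\paragraph{Limits of the method.}
The greedy selection gives up a constant factor. It therefore does not yield the sharp thresholds of \cite{WXY,DD,Du}, nor does it cover $s/q$ close to $1$. Neither is part of Theorem~\ref{th:HM}. It would be interesting to know whether the sharp results admit equally elementary proofs.

\section{Impossibility result}\label{sec:imp}

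The argument below is the usual change of measure behind Fano's inequality, written out for this model. We claim no novelty for it.

\begin{proof}[Proof of Theorem~\ref{th:imp}]
Let $k=\lceil n\alpha\rceil$, and let $F$ be the event that $\tilde\pi$ and $\pi^*$ agree on at least $k$ nodes. Let $\mathbb Q$ be the model in which $P$ is replaced by $Q$. Under $\mathbb Q$ the observation $(A,B)$ is independent of $\pi^*$, so
\[
\mathbb Q(F)\le\binom nk\frac{(n-k)!}{n!}=\frac1{k!}.
\]
The density of $\p$ with respect to $\mathbb Q$ is $L=\prod_xP(A_x,B'_x)/Q(A_x,B'_x)$, and $\E\log L=\binom n2D(P\|Q)$. Let $Z$ equal $k!$ on $F$ and $1$ elsewhere. By Jensen's inequality,
\[
\p(F)\log k!-\binom n2D(P\|Q)=\E\log\frac ZL\le\log\E\frac ZL\le\log\E_{\mathbb Q}Z\le\log2 .
\]
The hypotheses give $\log k!=\Omega(n\alpha\log n)$ and $\binom n2D(P\|Q)=o(n\alpha\log n)$. Hence $\p(F)\to0$.
\end{proof}

\section{Possibility result}\label{sec:pos}

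We bound the probability that $\hat\pi$ errs on exactly a given set of nodes, and then sum over all large sets.

\subsection{Preliminaries: two elementary inequalities}

We use $\binom mk\le(em/k)^k$, and the fact that a binomial variable $X$ with mean $\mu$ satisfies
\begin{equation}\label{eq:tail}
\p(X\le\mu/2)\le2^{\mu/2}\,\E\,2^{-X}\le2^{\mu/2}e^{-\mu/2}\le e^{-\mu/8}.
\end{equation}

\subsection{Proofs of Theorems~\ref{th:HM} and~\ref{th:main}}

Let $\sigma=(\pi^*)^{-1}\circ\hat\pi$, so that $B_{\hat\pi(x)}=B'_{\sigma(x)}$. The nodes on which $\hat\pi$ errs are exactly those moved by $\sigma$. We call them the \emph{error set}.

\begin{proposition}\label{prop:key}
Suppose that $\lambda\ge14$ and that \eqref{eq:c2} holds. For any fixed set $T$ of $t\ge1$ nodes, the error set equals $T$ with probability at most $2e^{-\lambda t/16}$.
\end{proposition}

\begin{proof}
Let $S$ be the set of pairs that meet $T$, so that $|S|\ge t(n-1)/2$. The number $X=\sum_{x\in S}A_xB'_x$ of shared edges in $S$ is binomial, with mean
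\[
\mu=|S|qs\ge\lambda t/2\ge7t .
\]
By \eqref{eq:tail}, the event $X\le\mu/2$ has probability at most $e^{-\mu/8}$.

Suppose now that $X>\mu/2$ and that the error set is $T$. In \eqref{eq:est}, $\hat\pi$ scores at least as much as $\pi^*$. Since $\sigma$ fixes every pair outside $S$, this means that
\[
\sum_{x\in S}A_xB'_{\sigma(x)}\ge X>\mu/2 .
\]
A pair in $S$ that is fixed by $\sigma$ consists of two nodes of $T$ exchanged by $\sigma$, so there are at most $t/2\le\mu/14$ such pairs. This leaves more than $3\mu/7$ pairs $x\in S$ with $\sigma(x)\ne x$ and $A_x=B'_{\sigma(x)}=1$. Select one such $x$, strike $x$, $\sigma(x)$ and $\sigma^{-1}(x)$ from the list, and repeat. Each round strikes at most three pairs, so we can complete $k=\lceil\mu/7\rceil$ rounds. The selected pairs form a set $K\subseteq S$ of size $k$ with
\begin{equation}\label{eq:witness}
K\cap\sigma(K)=\emptyset,\qquad A_x=1\ \text{ for all }x\in K,\qquad B'_y=1\ \text{ for all }y\in\sigma(K).
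\end{equation}

For a \emph{fixed} permutation $\sigma$ and a \emph{fixed} set $K$ of size $k$ with $K\cap\sigma(K)=\emptyset$, the $2k$ variables in \eqref{eq:witness} belong to distinct pairs. They are therefore independent, and they all equal $1$ with probability $q^{2k}$. At most $n^t$ permutations move only nodes of $T$, and $n^t\le(s/(60q))^k$ by \eqref{eq:c2}, because $k\ge\lambda t/14$. As $k\ge|S|qs/7$, the probability that \eqref{eq:witness} holds for some such $\sigma$ and some $K\subseteq S$ of size $k$ is at most
\[
n^t\binom{|S|}{k}q^{2k}
\le\left(\frac{s}{60q}\cdot\frac{e|S|q^2}{k}\right)^{k}
\le\left(\frac{7e}{60}\right)^{k}
\le e^{-k}\le e^{-\mu/8}.
\]
The two cases together have probability at most $2e^{-\mu/8}\le2e^{-\lambda t/16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Condition \eqref{eq:c1} gives $\lambda\ge14$ and $e^{-\lambda/16}\le(1-\alpha)/6$. For $t\ge(1-\alpha)n$ we have $\binom nt\le(e/(1-\alpha))^t$. Since $e/6<1/2$, Proposition~\ref{prop:key} yields
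\[
\p(\ov(\hat\pi,\pi^*)\le\alpha)
\le\sum_{t\ge(1-\alpha)n}2\binom nt e^{-\lambda t/16}
\le\sum_{t\ge(1-\alpha)n}2\left(\frac e6\right)^t
\le4\cdot2^{-(1-\alpha)n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:HM}]
It suffices to check that \eqref{eq:HM} implies \eqref{eq:c1} and \eqref{eq:c2} for large $n$. For $n\ge3$ we have $\lambda\ge\frac23nqs$, so
\[
\lambda\ge56\log\frac2{1-\alpha}\ge16\log\frac{8}{(1-\alpha)^3}\ge16\log\frac6{1-\alpha}.
\]
Next, let $\delta=\min(\gamma,\beta)$. Then $nqs\ge16/\delta$ and $q/s=q(1-s^2)/s+qs\le2n^{-\delta}$. Hence, for large $n$,
\[
\lambda\log\frac s{60q}\ge\Bigl(1-\frac1n\Bigr)\frac{16}{\delta}\,\bigl(\delta\log n-\log120\bigr)\ge14\log n.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{CK16}
D.~Cullina and N.~Kiyavash.
\newblock Improved achievability and converse bounds for Erd\H{o}s-R\'enyi graph matching.
\newblock {\em ACM SIGMETRICS Performance Evaluation Review}, 44(1):63--72, 2016.

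\bibitem{CK17}
D.~Cullina and N.~Kiyavash.
\newblock Exact alignment recovery for correlated Erd\H{o}s-R\'enyi graphs.
\newblock arXiv:1711.06783, 2017.

\bibitem{CKMP}
D.~Cullina, N.~Kiyavash, P.~Mittal, and H.~V. Poor.
\newblock Partial recovery of Erd\H{o}s-R\'enyi graph alignment via $k$-core alignment.
\newblock arXiv:1809.03553, 2018.

\bibitem{DD}
J.~Ding and H.~Du.
\newblock Matching recovery threshold for correlated random graphs.
\newblock {\em The Annals of Statistics}, 51(4), 2023. arXiv:2205.14650.

\bibitem{Du}
H.~Du.
\newblock Optimal recovery of correlated Erd\H{o}s-R\'enyi graphs.
\newblock arXiv:2502.12077, 2025.

\bibitem{ET}
P.~Erd\H{o}s and P.~Tetali.
\newblock Representations of integers as the sum of $k$ terms.
\newblock {\em Random Structures \& Algorithms}, 1(3):245--261, 1990.

\bibitem{F}
U.~Feige.
\newblock On robustly asymmetric graphs.
\newblock arXiv:1402.1047, 2014.

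\bibitem{HM}
G.~Hall and L.~Massouli\'e.
\newblock Partial recovery in the graph alignment problem.
\newblock {\em Operations Research}, 71(1):259--272, 2023. Theorem numbers refer to arXiv:2007.00533.

\bibitem{HSY}
D.~Huang, X.~Song, and P.~Yang.
\newblock Information-theoretic thresholds for the alignments of partially correlated graphs.
\newblock arXiv:2406.05428, 2024.

\bibitem{JR}
S.~Janson and A.~Ruci\'nski.
\newblock The infamous upper tail.
\newblock {\em Random Structures \& Algorithms}, 20(3):317--342, 2002.

\bibitem{KYG}
E.~Kazemi, L.~Yartseva, and M.~Grossglauser.
\newblock When can two unlabeled networks be aligned under partial overlap?
\newblock In {\em 53rd Annual Allerton Conference on Communication, Control, and Computing}, pages 33--42, 2015.

\bibitem{NS}
A.~Narayanan and V.~Shmatikov.
\newblock De-anonymizing social networks.
\newblock In {\em 30th IEEE Symposium on Security and Privacy}, pages 173--187, 2009.

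\bibitem{OWWZ}
R.~O'Donnell, J.~Wright, C.~Wu, and Y.~Zhou.
\newblock Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs.
\newblock In {\em ACM-SIAM Symposium on Discrete Algorithms}, 2014. arXiv:1401.2436.

\bibitem{PG}
P.~Pedarsani and M.~Grossglauser.
\newblock On the privacy of anonymized networks.
\newblock In {\em 17th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining}, pages 1235--1243, 2011.

\bibitem{SXB}
R.~Singh, J.~Xu, and B.~Berger.
\newblock Global alignment of multiple protein interaction networks with application to functional orthology detection.
\newblock {\em Proceedings of the National Academy of Sciences}, 105(35):12763--12768, 2008.

\bibitem{V}
L.~Vassaux.
\newblock Graph alignment in sparse inhomogeneous models via self-overlap.
\newblock arXiv:2607.14948, 2026.

\bibitem{WXY}
Y.~Wu, J.~Xu, and S.~H. Yu.
\newblock Settling the sharp reconstruction thresholds of random graph matching.
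\newblock {\em IEEE Transactions on Information Theory}, 68(8), 2022. arXiv:2102.00082.

\end{thebibliography}

\end{document}
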